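# How Much Does a Slow Population Stabilize Retraining?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed classifier changes the population it predicts, and different parts of that population react at different speeds. Brown, Hod, and Kalemaj (AISTATS 2022) model this with $k$ groups that respond to the $k$ most recent classifiers. They prove that repeated risk minimization (RRM) and a delayed variant both converge when the strength $\rho$ of the response is below 1. We ask whether a slow population lets RRM withstand a stronger response. For responses that push against the deployed classifier, we show that RRM converges on every instance exactly when
$$\rho<k\tan\frac{\pi}{2k+2}.$$
The result is global and covers nonlinear responses, convex constraints, and all smooth strongly convex losses. The threshold exceeds 1 for every $k\ge2$ but never reaches $\pi/2$, and the delayed variant loses the entire gain. For classifiers with one parameter, the threshold is $k$. A geometrically decaying response with the same mean lag also has threshold $k$ for one parameter, but has threshold $\sqrt k$ in general.

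## 1 INTRODUCTION

Institutions retrain their models on data that earlier models helped to produce. A seller posts prices, observes demand, and posts new prices. A lender publishes a scoring rule, applicants adapt, and the lender refits. Perdomo et al. (2020) call such predictions *performative*. They show that retraining converges when $\rho=\varepsilon\beta/\gamma<1$, where $\varepsilon$ is the sensitivity of the population and $\beta,\gamma$ are the smoothness and strong convexity of the loss.

One reason retraining fails for larger $\rho$ is overshooting. High prices suppress demand, the seller reacts with low prices, and demand rebounds. Now suppose that some customers learn of a price change at once and others only weeks later. Observed demand is then an average over several past prices, which should damp the oscillation. It is also out of date, which should feed the oscillation. Which effect wins, and by how much?

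Brown et al. (2022) introduce a model in which this question can be posed, *$k$ Groups Respond Slowly*. They show that lags do not break convergence when $\rho<1$, and obtain the same guarantee for an institution that waits for all groups to catch up before retraining. We determine the exact range of $\rho$ for both strategies when the response opposes the classifier.

### 1.1 Our Framework

In round $t$ the institution publishes $\theta_t$ from a nonempty closed convex set $\Theta\subseteq\mathbb R^p$ and observes a distribution $d_t$. Under *repeated risk minimization* (RRM), the next classifier $\theta_{t+1}$ minimizes $\mathbb E_{z\sim d_t}\ell(z;\theta)$. A population that has fully adjusted to $\phi$ has distribution $\mathcal D(\phi)$. Both of the following models of slow adjustment are due to Brown et al. (2022).

**Example 1** ($k$ Groups Respond Slowly). There are $k$ groups of equal size, and group $j$ is $j-1$ rounds behind. For $t\ge k$,
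$$d_t=\frac1k\sum_{j=1}^{k}\mathcal D(\theta_{t-j+1}).$$
In earlier rounds, groups that have not yet responded keep their initial distributions.

**Example 2** (Geometric Decay Response). A fraction $\delta\in(0,1]$ of the population adjusts in each round, so $d_t=(1-\delta)d_{t-1}+\delta\,\mathcal D(\theta_t)$.

Lags cannot help against a self-reinforcing response, for which an equilibrium may fail to exist at $\rho=1$ (Example 4). We therefore study responses of the opposite sign. Write
$$R(\phi,\theta)=\mathbb E_{z\sim\mathcal D(\phi)}\,\ell(z;\theta),\qquad g(\phi,\theta)=\nabla_\theta R(\phi,\theta).$$

**Definition 1** (Self-negating response). The response is *self-negating* if, for all $\phi,\phi',\theta\in\Theta$,
$$\langle g(\phi,\theta)-g(\phi',\theta),\ \phi-\phi'\rangle\ge0 .$$

In words, the reaction to a move of the classifier never makes a further move in that direction more attractive.

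**Example 3** (Self-negating responses).

(a) Let $\ell(z;\theta)=\frac\gamma2\|\theta\|^2-\langle\theta,z\rangle$, with $\theta$ a vector of prices and $z$ a vector of demands. Definition 1 is the law of demand for the mean of $z$.

(b) Use the same loss with $z=yx$, for features $x$ and labels $y=\pm1$. If individuals with label $-1$ game the classifier $\phi$ by moving to $x+\varepsilon\phi$, the response is self-negating.

(c) Let $\ell(z;\theta)=L(\theta-z)$ for any smooth strongly convex $L$, and let the outcome move against its forecast: $z=z_0-\varepsilon\phi$. Then $g(\phi,\theta)=\mathbb E\,\nabla L(\theta-z_0+\varepsilon\phi)$ satisfies Definition 1.

### 1.2 Our Results

We say that a strategy has *threshold* $\rho^*$ on a class of instances if it converges to equilibrium on every instance with $\rho<\rho^*$ and fails on some instance with $\rho=\rho^*$.

**Theorem 1** (Informal, see Theorems 3 and 4). *For self-negating responses and $k$ groups, RRM has threshold $\rho_k=k\tan\frac{\pi}{2k+2}$ in every dimension $p\ge2$. In dimension one it has threshold $k$.*

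For instance, $\rho_2\approx1.15$, $\rho_3\approx1.24$ and $\rho_{10}\approx1.44$, and $\rho_k\to\pi/2$. With one parameter, enough groups stabilize a response of any strength. With two parameters, the classifier can circle the equilibrium, and no number of groups is enough once $\rho\ge\pi/2$.

This ceiling depends on how the lags are distributed.

**Theorem 2** (Informal, see Theorem 5). *For self-negating responses with geometric decay, RRM has threshold $\sqrt{(2-\delta)/\delta}$ in every dimension $p\ge2$. In dimension one it has threshold $(2-\delta)/\delta$.*

The two models have the same mean lag when $\delta=2/(k+1)$. The table gives the thresholds for that choice.

| Response | $k$ groups, retrain every $k$ rounds | $k$ groups, RRM | Geometric decay, RRM |
|---|---|---|---|
| Arbitrary | $1$ | $1$ | $1$ |
| Self-negating, $p=1$ | $1$ | $k$ | $k$ |
| Self-negating, $p\ge2$ | $1$ | $k\tan\frac{\pi}{2k+2}$ | $\sqrt k$ |

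The first row is the usual contraction bound and is included for comparison. All the failing instances are linear and easy to analyze. Our main work is to show that, with $k$ groups, no nonlinear response, loss, or constraint causes an earlier failure.

### 1.3 Related Work

The closest work is Brown et al. (2022), whose guarantee for Example 1 requires $\rho<1$. The same dynamics arise in a stateless world when the institution pools its last $k$ datasets. Khorsandi et al. (2025) study such pooling. In a different model, with sensitivity measured in $\chi^2$ divergence and no sign condition, they state convergence up to $2/\sqrt3$ for two pooled datasets, and report that this is the best bound their analysis gives for any window. That number equals $\rho_2$, but the hypotheses are not comparable. In the Wasserstein model, Example 4 rules out any threshold above 1 without a further assumption.

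Several recent papers treat strong performativity. Anagnostides et al. (2026) show that computing an approximately stable point is PPAD-hard just above $\rho=1$. Farina and Perdomo (2026) obtain stable mixtures of models from no-regret algorithms, including in stateful settings. Hardt (2026) controls strong feedback by regularizing or normalizing the retraining step. We leave RRM unchanged and study its last iterate. Monotonicity assumptions related to Definition 1 appear in Narang et al. (2023), and Ray et al. (2022) study optimization under geometric decay.

That averaging can stabilize a scalar negative feedback loop is classical in the theory of cobweb markets. In particular, the threshold $(2-\delta)/\delta$ for linear scalar dynamics goes back to Nerlove (1958). For the squared loss, Theorem 5(a) amounts to the usual step-size analysis for a strongly monotone operator. Omelchenko (2026) shows, in a different model, that equal mean lags can give different stability.

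Our main proof adds up inequalities that hold along a trajectory and checks the sum frequency by frequency. This is the method of integral quadratic constraints (Megretski and Rantzer, 1997; Lessard et al., 2016). It usually treats a linear system in feedback with a nonlinearity. Our risk $R(\phi,\theta)$ couples past and present classifiers nonlinearly, so an extra step is needed to reach a quadratic inequality without losing the constant. We also use the follow-the-leader telescoping argument (Kalai and Vempala, 2005) and a discrete Wirtinger inequality in the style of Fan et al. (1955).

## 2 FRAMEWORK AND MAIN RESULTS

### 2.1 Repeated Risk Minimization and Stable Pairs

We make the same assumptions as Brown et al. (2022) do for Example 1. Norms are Euclidean.

- The loss $\ell(z;\theta)$ is *$\gamma$-strongly convex* in $\theta$.
- The loss is *$\beta$-jointly smooth*: $\nabla_\theta\ell(z;\theta)$ is $\beta$-Lipschitz in each of $z$ and $\theta$.
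- The response is *$\varepsilon$-sensitive*: $\mathcal W_1(\mathcal D(\phi),\mathcal D(\phi'))\le\varepsilon\|\phi-\phi'\|$.

All distributions have finite first moments and finite risks, and risks can be differentiated under the expectation. We set $\rho=\varepsilon\beta/\gamma$.

**Definition 2** (Stable pair). A classifier $\theta_{\mathrm S}$ is *stable* if it minimizes $R(\theta_{\mathrm S},\cdot)$ over $\Theta$. We then call $(\mathcal D(\theta_{\mathrm S}),\theta_{\mathrm S})$ a *stable pair*.

**Claim 1.** *A self-negating response has exactly one stable classifier, for any value of $\rho$.*

In both models, if $\theta_t\to\theta_{\mathrm S}$ at a linear rate, then $d_t\to\mathcal D(\theta_{\mathrm S})$ at a linear rate, by sensitivity and the convexity of $\mathcal W_1$. We therefore state results for classifiers only.

### 2.2 Where Retraining Fails

Both examples below use $\ell(z;\theta)=\frac12\|\theta-z\|^2$, for which $\beta=\gamma=1$ and the risk minimizer is the mean.

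**Example 4** (A self-reinforcing response). On $\Theta=\mathbb R$, let $\mathcal D(\phi)$ be the point mass at $\phi+1$. Then $\rho=1$ and no classifier is stable.

**Example 5** (RRM may not converge). Let $\Theta$ be $\mathbb R$ or $\mathbb C\cong\mathbb R^2$, and let $\mathcal D(\phi)$ be the point mass at $\eta\phi$, where $\operatorname{Re}\eta\le0$. This response is self-negating, with $\rho=|\eta|$ and $\theta_{\mathrm S}=0$. Start the whole population at $\mathcal D(1)$.

*With $k$ groups*, $\theta_t=\frac\eta k\sum_{j=1}^k\theta_{t-j}$ for $t\ge1$, where we put $\theta_t=1$ for $t\le0$. Let $H(\zeta)=\frac1k\sum_{j=1}^k\zeta^j$. Summing the recurrence gives
$$\sum_{t\ge1}\theta_t\zeta^t=\frac{\eta\,\zeta\,(1-H(\zeta))}{(1-\zeta)(1-\eta H(\zeta))}.$$
Suppose that $\eta H(\zeta_0)=1$ for some $\zeta_0\ne1$ on the unit circle. Since $\eta\neq1$, the right side has a pole at $\zeta_0$. Hence $\theta_t\not\to0$, because otherwise the series would be $o(1/(1-|\zeta|))$ as $|\zeta|\uparrow1$. This happens in two cases:

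- $\eta=-k$ on $\mathbb R$, since $H(e^{2\pi i/(k+1)})=-1/k$;
- $\eta=-i\rho_k$ on $\mathbb C$, since $H(e^{\pi i/(k+1)})=i/\rho_k$.

*With geometric decay*, $\theta_{t+1}=(1-\delta+\delta\eta)\theta_t$. The multiplier has modulus one for $\eta=-(2-\delta)/\delta$ and for $\eta=i\sqrt{(2-\delta)/\delta}$.

The planar instances extend to any $p\ge2$ by adding coordinates in which the data are zero. $\square$

In the pricing example, an imaginary $\eta$ means that raising the first price increases demand for the second good, while raising the second price decreases demand for the first.

## 3 $k$ GROUPS RESPOND SLOWLY

Our main result is that the planar instance of Example 5 is the first to fail.

**Theorem 3.** *In Example 1, suppose the response is self-negating and*
$$\rho<\rho_k=k\tan\frac{\pi}{2k+2}.$$
*There are $C\ge1$ and $\alpha\in(0,1)$, depending only on $k$ and $\rho$, such that from every initial distribution RRM satisfies*
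$$\|\theta_t-\theta_{\mathrm S}\|\le C\alpha^t\max_{1\le i\le k}\|\theta_i-\theta_{\mathrm S}\|\qquad(t\ge1).$$
*For every $p\ge2$, convergence can fail at $\rho=\rho_k$.*

For $0<u<\pi/2$ we have $u<\tan u<u/\cos u\le u/(1-2u/\pi)$. Taking $u=\pi/(2k+2)$ gives
$$\frac{k}{k+1}\cdot\frac\pi2<\rho_k<\frac\pi2 .$$

The proof uses three facts about each round. The retrained classifier has lower training risk than $\theta_{\mathrm S}$. It has lower training risk than its successor. Finally, it moves by at most $\frac\rho k\|\theta_t-\theta_{t-k}\|$, since just one component of the mixture is replaced.

We sum these facts over time and collect the terms involving each response $\mathcal D(\theta_t)$. That response is used to train the next $k$ classifiers. Convexity lets us replace these classifiers by an early average and a late average. We compare the early average with $\theta_{\mathrm S}$ and the late average with $\theta_{t+k+1}$. Each comparison is an equality on the rotating solution of Example 5, which is why the resulting constant is exact.

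**Theorem 4.** *In Example 1, suppose $p=1$ and the response is self-negating. If $\rho<k$, then RRM converges to $\theta_{\mathrm S}$ at a linear rate from every initial distribution. Convergence can fail at $\rho=k$.*

Let *$m$-Delayed RRM* deploy each classifier for $m$ rounds before retraining. Brown et al. (2022) study the case $m=k$. If $m$ divides $k$, then at each retraining time $t\ge k$ the population is the uniform mixture of the responses to the last $k/m$ trained classifiers. These classifiers therefore follow RRM with $k/m$ groups.

**Corollary 1.** *Let $m$ divide $k$. For self-negating responses, $m$-Delayed RRM has threshold $\rho_{k/m}$ when $p\ge2$ and threshold $k/m$ when $p=1$. In particular, $k$-Delayed RRM has threshold 1.*

Thus for every $k\ge2$, RRM is guaranteed to converge on a strictly larger range of $\rho$ than $k$-Delayed RRM.

## 4 GEOMETRIC DECAY RESPONSE

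Under geometric decay, old responses fade gradually and none is ever dropped all at once. A single potential function then suffices.

**Theorem 5.** *In Example 2, suppose the response is self-negating, and let $V_1=\frac1\gamma\mathbb E_{z\sim d_0}[\ell(z;\theta_{\mathrm S})-\ell(z;\theta_1)]$. Then RRM satisfies $\|\theta_t-\theta_{\mathrm S}\|^2\le2\alpha^{t-1}V_1$, where:*

*(a) in any dimension, one can take $\alpha=\max\{1-\delta,\ (1-\delta)^2+\delta^2\rho^2\}$, which is less than 1 when $\rho<\sqrt{(2-\delta)/\delta}$;*

*(b) for $p=1$, one can take $\alpha=\max\{1-\delta,\ (1-\delta-\delta\rho)^2\}$, which is less than 1 when $\rho<(2-\delta)/\delta$.*

*Convergence can fail at $\rho=\sqrt{(2-\delta)/\delta}$ for $p\ge2$, and at $\rho=(2-\delta)/\delta$ for $p=1$.*

## 5 DISCUSSION

When the response opposes the classifier, the damping caused by unequal lags outweighs the harm of stale data. The size of the gain depends on the dimension and on the shape of the lag distribution. Models with one parameter are misleading here: they give Examples 1 and 2 the same threshold, whereas with two parameters one threshold is bounded and the other is not.

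The results also apply to an institution that pools past data in a stateless world. For a self-negating response of any strength, sufficiently slow exponential forgetting makes retraining converge. No sliding window, however long, can guarantee this once $\rho\ge\pi/2$.

Our analysis is at the population level, and we have not optimized the rates in Theorems 3 and 4. Definition 1 is a real restriction. In particular, we do not claim that it holds in the logistic regression simulation of Brown et al. (2022). We leave open the exact threshold for groups of arbitrary sizes, and whether a linear instance always attains it.

## 6 SOCIETAL IMPACT

In Example 1, the added stability comes from some groups acting on old information. Our theorems do not measure what this costs those groups, and they do not justify withholding information. The institution can obtain the same damping by pooling its own past data.

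---

# Supplementary Material

## A PROOFS OF THEOREMS

Example 5 proves all the statements about failure, so it remains to prove convergence. Dividing the loss by $\gamma$, we assume $\gamma=1$. Coupling $\mathcal D(\phi)$ with $\mathcal D(\phi')$ and using smoothness in $z$ gives
$$\|g(\phi,\theta)-g(\phi',\theta)\|\le\rho\|\phi-\phi'\|.\tag{1}$$
We use two standard facts. If $\theta^*$ minimizes a differentiable $m$-strongly convex function $F$ over $\Theta$, then for all $\theta\in\Theta$,
$$\langle\nabla F(\theta^*),\theta-\theta^*\rangle\ge0,\qquad F(\theta)\ge F(\theta^*)+\tfrac m2\|\theta-\theta^*\|^2.\tag{2}$$

*Proof of Claim 1.* The map $\theta\mapsto g(\theta,\theta)$ is Lipschitz by (1) and smoothness. It is 1-strongly monotone: split $g(\theta,\theta)-g(\theta',\theta')$ at $g(\theta,\theta')$, and apply strong convexity to the first part and Definition 1 to the second. Hence, for small $\eta>0$, the map $\theta\mapsto\mathrm{Proj}_\Theta(\theta-\eta\,g(\theta,\theta))$ is a contraction. Its fixed points are exactly the stable classifiers. $\square$

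From now on we translate $\Theta$ so that $\theta_{\mathrm S}=0$. Define
$$f_\phi(\theta)=R(\phi,\theta)-R(\phi,0)-\tfrac12\|\theta\|^2,\qquad\Delta_\phi=f_\phi-f_0 .$$
Each $f_\phi$ is convex, and $f_\phi(0)=\Delta_\phi(0)=0$. Since $0$ minimizes $R(0,\cdot)$, (2) gives $f_0\ge0$. Therefore $f_\phi\ge\Delta_\phi$.

**Lemma 1.** *For all $\phi,u,v\in\Theta$ and $a\ge0$,*
$$\Delta_\phi(u)-\Delta_\phi(v)\ge-\rho\,\|\phi\|\,\|u-v-a\phi\|.$$
*In particular, $|\Delta_\phi(u)|\le\rho\|\phi\|\|u\|$.*

*Proof.* By the mean value theorem, the left side equals $\langle w,u-v\rangle$, where $w=g(\phi,\theta)-g(0,\theta)$ for some $\theta\in\Theta$. Definition 1 gives $\langle w,\phi\rangle\ge0$, so $\langle w,u-v\rangle\ge\langle w,u-v-a\phi\rangle$. Finally, $\|w\|\le\rho\|\phi\|$ by (1). $\square$

Call a sequence $(\theta_t)_{t\ge1}$ in $\Theta$ a *trajectory* if, for each $t\ge k+1$, the point $\theta_t$ minimizes over $\Theta$ the $k$-strongly convex function
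$$F_t(\theta)=\tfrac k2\|\theta\|^2+\sum_{j=1}^kf_{\theta_{t-j}}(\theta).\tag{3}$$
The first $k$ terms are arbitrary. Up to an additive constant, $F_t$ is $k$ times the risk on $d_{t-1}$. So RRM in Example 1 produces a trajectory.

**Lemma 2.** *Every trajectory satisfies, for $t\ge k+1$:*

*(a) $\frac2kF_t(\theta_t)+\|\theta_t\|^2\le0$;*

*(b) $F_t(\theta_t)-F_t(\theta_{t+1})+\frac k2\|\theta_{t+1}-\theta_t\|^2\le0$;*

*(c) $k\|\theta_{t+1}-\theta_t\|^2\le\langle g(\theta_{t-k},\theta_t)-g(\theta_t,\theta_t),\ \theta_{t+1}-\theta_t\rangle$, and hence $\|\theta_{t+1}-\theta_t\|\le\frac\rho k\|\theta_t-\theta_{t-k}\|$;*

*(d) $\|\theta_t\|^2+f_0(\theta_t)\le-\frac1k\sum_{j=1}^k\Delta_{\theta_{t-j}}(\theta_t)\le\rho\|\theta_t\|\max_{1\le j\le k}\|\theta_{t-j}\|$.*

*Proof.* Parts (a) and (b) are (2) at $\theta=0$ and at $\theta=\theta_{t+1}$. For (c), let $w=\theta_{t+1}-\theta_t$. Strong convexity and the first-order conditions at $\theta_{t+1}$ and $\theta_t$ give
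$$k\|w\|^2\le\langle\nabla F_{t+1}(\theta_{t+1})-\nabla F_{t+1}(\theta_t),w\rangle\le\langle\nabla F_t(\theta_t)-\nabla F_{t+1}(\theta_t),w\rangle .$$
This is the first claim in (c), and the second follows from (1). For (d), substitute $f_\phi=f_0+\Delta_\phi$ in (a) and use Lemma 1. $\square$

### A.1 Proof of Theorem 3

For $k=1$ we have $\rho_1=1$, and the theorem follows from Lemma 2(d). Assume $k\ge2$ and set
$$N=k+1,\qquad c=\cos\frac\pi N,\qquad\sigma=\sin^2\frac\pi{2N},\qquad\tau=\tan\frac\pi{2N},\qquad\nu=N^2\sigma .$$
Then $\rho_k=k\tau$, $c\ge\frac12$ and $\tau^2\le\frac13$. We will use the identities
$$\tau^2=\sigma(1+\tau^2)=\frac{1-c}{1+c},\qquad 1+c=\frac2{1+\tau^2},\qquad\tau=\frac{\sin(\pi/N)}{1+c}.$$
Since $(\sin u)/u$ decreases on $(0,\pi/2)$, the number $\nu$ increases with $N$. It equals $9/4$ for $N=3$, equals $8-4\sqrt2>16/7$ for $N=4$, and is always below $\pi^2/4<5/2$. We also set
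$$h=\frac{2(1+\tau^2)}N,\qquad\kappa=\frac{k-1}{2kc},\qquad K=k(1-\kappa),\qquad\psi_j=\frac{\cos(j\pi/N)}c\quad(1\le j\le k).$$
These satisfy $0<\kappa<1$, $1\le K\le N/2$, $|\psi_j|\le1$ and $\sum_j\psi_j=0$.

The proof has four steps. We establish some trigonometric inequalities, turn them into an inequality for sequences, apply that inequality to the risk, and deduce convergence.

#### Step 1: trigonometric inequalities

**Lemma 3.** *We have $\tau^2(k+K^2)\le1$. In particular, $k\tau^2<1$.*

*Proof.* For $k=2$ we have $\tau^2=1/3$ and $K=1$, so equality holds. For $k=3,4,5$, the pair $(\tau^2,K)$ is bounded coordinatewise by $(0.172,\,1.59)$, $(0.106,\,2.15)$ and $(0.072,\,2.7)$, respectively. In each case the product is below $0.96$. For $k\ge6$ we have $N\tau\le7\tan(\pi/14)<1.6$, so
$$\tau^2(k+K^2)\le(N\tau)^2\Big(\frac k{N^2}+\frac14\Big)\le2.56\Big(\frac6{49}+\frac14\Big)<1.\qquad\square$$

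For $0<\omega<\pi/2$, define
$$s=\sin^2\omega,\qquad q=\cos N\omega,\qquad r=\sin N\omega,\qquad M=\frac{\sin k\omega}{\sin\omega}-kq,\qquad X=s-\sigma r^2 .$$

**Lemma 4.** *(a) $r^2-\tau^2M^2\ge h(\nu-1)\,qM$. (b) $s-\tau^2\sin^2k\omega\ge(1-k\tau^2)X$.*

*Proof.* Let $v=\tan^2\omega$ and $U=r\cot\omega$. Expanding $\sin(N\omega-\omega)$ gives $\sin k\omega=(U-q)\sin\omega$, so $M=U-Nq$. Using $r^2=vU^2$ and $N\tau^2=\nu h/2$, the left side of (a) minus the right side equals
$$\Xi=(v-\tau^2)U^2+hqU+B_0q^2,\qquad\text{where }B_0=(1+\tau^2)(\nu-2)>0 .$$
We show that $\Xi\ge0$.

Suppose first that $v\ge4\tau^2$. Then
$$4(v-\tau^2)B_0\ge12\tau^2B_0=3\nu(\nu-2)h^2\ge h^2,$$
so $\Xi$ is a nonnegative quadratic form in $(U,q)$.

Now suppose that $v<4\tau^2$. By continuity we may assume $v\ne\tau^2$. The ratio $U/q=\tan N\omega/\tan\omega$ is a rational function of $v$. Its poles are simple and lie at $v_n=\tan^2\frac{n\pi}{2N}$ for odd $n<N$. Computing the residues gives
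$$\frac Uq=\frac h{\tau^2-v}+b(v),\qquad b(v)=b_\infty+\sum_{\substack{3\le n<N\\ n\text{ odd}}}\frac{2(1+v_n)}{N(v_n-v)},$$
where the limit at infinity, $b_\infty$, is $1/N$ for odd $N$ and $0$ for even $N$. By convexity of the tangent, $v_n\ge9\tau^2$ in every term of the sum. Substituting this expression for $U$ yields
$$\Xi=q^2\big(B_0-B(v)\big),\qquad B(v)=b(v)\big(h+b(v)(\tau^2-v)\big).$$
As $v\to0$ we have $U/q\to N$. Hence $\tau^2b(0)=N\tau^2-h=h(\nu/2-1)$, and $B(0)=B_0$. It therefore suffices to show that
$$B'=b'\big(h+2b(\tau^2-v)\big)-b^2\le0\qquad\text{on }[0,4\tau^2].$$
For $N=3$ this holds because $b$ is constant. For $N\ge4$, the formula for $b$ shows that $b>0$ and $0\le b'\le b/(9\tau^2-v)$. Also, $\nu\ge16/7$ gives $h\le7\tau^2b(0)\le7\tau^2b(v)$. Thus $h+2b(\tau^2-v)\le b(9\tau^2-v)$, and $B'\le0$. This proves (a).

For (b), note that $(1-k\tau^2)\sigma=(1-N\sigma)\tau^2$. The left side minus the right side is therefore
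$$\tau^2s\,\big[k+(1-N\sigma)(1+v)U^2-(U-q)^2\big].$$
After writing $k=k(vU^2+q^2)$, the bracket becomes
$$\frac2h\,\Xi+(3N-2-N\nu)\,q^2 .$$
This is nonnegative because $\nu\le3-2/N$. Indeed, $9/4\le7/3$ covers $N=3$, and $\nu<5/2$ covers $N\ge4$. $\square$

Next, for $0\le j\le N$, let $y_j=e^{i\omega(2j-N)}$ and $\xi_j=y_j-q$. Then
$$\xi_0=-ir=-\xi_N,\qquad\xi_{N-j}=\overline{\xi_j},\qquad\sum_{j=1}^k\xi_j=M .$$
Define
$$Y=\sum_{j=0}^k\cos\Big(\frac{j\pi}N\Big)\xi_j-\frac N2\,\xi_0 .$$
Pairing $j$ with $N-j$ for $1\le j\le k$ shows that $Y$ is purely imaginary.

**Lemma 5.** *Let $W=X+2\sigma qM/N$. Then $W\ge0$ and $\tau^2|Y|^2\le\frac18N^2c\,(1+\tau^2)^2\,W$.*

*Proof.* The vectors $(e^{i\pi nj/N})_{0\le j\le k}$, for $n=1,3,\dots,2N-1$, form an orthogonal basis of $\mathbb C^N$. Write $\xi_j=\sum_na_ne^{i\pi nj/N}$. This expansion also holds at $j=N$, since $\xi_N=-\xi_0$.

Let $\sigma_n=\sin^2\frac{n\pi}{2N}$. We have $|\xi_j|^2=r^2-2q\operatorname{Re}\xi_j$ and $|\xi_{j+1}-\xi_j|^2=4s$. Averaging over $0\le j\le k$ and applying Parseval's identity,
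$$\sum_n|a_n|^2=r^2-\frac{2qM}N,\qquad\sum_n\sigma_n|a_n|^2=s .$$
Let $\sum'$ denote the sum over odd $n$ with $3\le n\le2N-3$. Since $\sigma_1=\sigma_{2N-1}=\sigma$,
$$W={\sum}'(\sigma_n-\sigma)|a_n|^2\ge0 .$$
By orthogonality, $Y=\frac N2(a_1+a_{2N-1})-\frac N2\sum_na_n=-\frac N2\sum'a_n$. Moreover,
$${\sum}'\frac1{\sigma_n-\sigma}={\sum}'\ \frac{\cot\frac{(n-1)\pi}{2N}-\cot\frac{(n+1)\pi}{2N}}{\sin(\pi/N)}=\frac{2c}{\sin^2(\pi/N)}=\frac{c\,(1+\tau^2)^2}{2\tau^2}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

#### Step 2: an inequality for sequences

Let $(x_t)_{t\in\mathbb Z}$ be a sequence in $\mathbb R^p$ with finitely many nonzero terms. Define
$$E_0=\sum_t\|x_t\|^2,\qquad E_1=\sum_t\|x_{t+1}-x_t\|^2,\qquad S_t=\tfrac14\big(\|x_{t+1}-x_t\|^2-\tau^2\|x_t-x_{t-k}\|^2\big).$$
The early and late averages of the next $k$ terms are the convex combinations
$$m_t^\pm=\frac1k\sum_{j=1}^k(1\pm\psi_j)\,x_{t+j}.$$
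Finally, let
$$u_t^+=m_t^+-\kappa x_t,\qquad u_t^-=m_t^--x_{t+N}-(1-\kappa)x_t,\qquad w_t=x_{t+1}-c\,x_t .$$

**Lemma 6.** *There is $\lambda>0$, depending only on $k$, such that*
$$\rho_k\sum_t\|x_t\|\big(\|u_t^+\|+\|u_t^-\|+\|w_t\|\big)\le2E_0+\frac k2E_1+\lambda\sum_tS_t .$$

*Proof.* Set
$$\Lambda=\frac{(1+\tau^2)(\nu-1)}\sigma=(1+\tau^2)N^2\Big(1-\frac1\nu\Big),\qquad\lambda=\frac{\Lambda-k(1+\tau^2)}{1-k\tau^2}.$$
Since $1-1/\nu\ge5/9$ and $k\tau^2<1$, we have $\lambda>0$.

Let $P_t=\frac k2(u_t^++u_t^-)$ and $Q_t=\frac k2(u_t^+-u_t^-)$. Explicitly,
$$P_t=\sum_{j=1}^kx_{t+j}-\frac k2(x_t+x_{t+N}),\qquad Q_t=\sum_{j=1}^k\psi_jx_{t+j}+\frac k2x_{t+N}+\frac k2(1-2\kappa)x_t .$$
The AM–GM inequality and the parallelogram law give
$$\rho_k\|x_t\|\big(\|u_t^+\|+\|u_t^-\|\big)\le\|x_t\|^2+\tau^2\big(\|P_t\|^2+\|Q_t\|^2\big).$$
Using $\sum_t\|w_t\|^2=(1-c)^2E_0+cE_1$, AM–GM also gives
$$\rho_k\sum_t\|x_t\|\|w_t\|\le\frac k{2(1+c)}\sum_t\big((1-c^2)\|x_t\|^2+\|w_t\|^2\big)=k\tau^2E_0+\frac{kc}{2(1+c)}E_1 .$$
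It therefore suffices to prove
$$(1-k\tau^2)E_0+\frac{k(1+\tau^2)}4E_1-\tau^2\sum_t\big(\|P_t\|^2+\|Q_t\|^2\big)+\lambda\sum_tS_t\ge0.\tag{4}$$

The left side is a translation-invariant quadratic form. By Plancherel's theorem, it is enough to show that its symbol $\Gamma$ at frequency $2\omega$ is nonnegative. By symmetry and continuity, we may take $0<\omega<\pi/2$.

To compute the symbol, substitute $y_j=q+\xi_j$ for $x_{t+j}$. Then $P_t$ becomes $M$. Also, $Q_t$ becomes $Kq+Y/c$, whose squared modulus is $K^2q^2+|Y|^2/c^2$ because $Y$ is purely imaginary. The symbols of $E_0$, $E_1$ and $\sum_tS_t$ are $1$, $4s$ and $s-\tau^2\sin^2k\omega$. Writing $s=X+\sigma r^2$ and using $q^2+r^2=1$, we obtain
$$\Gamma=(r^2-\tau^2M^2)+\big(1-\tau^2(k+K^2)\big)q^2+k(1+\tau^2)X+\lambda(s-\tau^2\sin^2k\omega)-\frac{\tau^2|Y|^2}{c^2}.$$
Apply Lemmas 3 and 4, and note that $h(\nu-1)=2\sigma\Lambda/N$. This gives
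$$\Gamma\ge h(\nu-1)qM+\Lambda X-\frac{\tau^2|Y|^2}{c^2}=\Lambda W-\frac{\tau^2|Y|^2}{c^2}.$$
By Lemma 5,
$$\Gamma\ge(1+\tau^2)N^2W\Big(1-\frac1\nu-\frac{1+\tau^2}{8c}\Big)\ge(1+\tau^2)N^2W\Big(\frac59-\frac13\Big)\ge0 .$$
This proves (4). $\square$

#### Step 3: applying the inequality to the risk

Now let $(x_t)_{t\in\mathbb Z}$ be a sequence in $\Theta$ with finitely many nonzero terms. Define $F_t$ by (3) with $x$ in place of the trajectory, and let
$$J_t(x)=\Big[\frac2kF_t(x_t)+\|x_t\|^2\Big]+\Big[F_t(x_t)-F_t(x_{t+1})+\frac k2\|x_{t+1}-x_t\|^2\Big]+\frac{\lambda\rho}{\rho_k}S_t .$$
This quantity depends only on $x_{t-k},\dots,x_{t+1}$. If $t\ge k+1$ and these terms agree with a trajectory, then $J_t(x)\le0$. This follows from Lemma 2(a)–(c) and $\rho/k\le\tau$.

**Lemma 7.** $\sum_tJ_t(x)\ge2(1-\rho/\rho_k)\,E_0$.

*Proof.* Sum the first bracket over $t$ and reindex. Then apply Jensen's inequality, followed by $f_\phi\ge\Delta_\phi$. The sum is
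$$2E_0+\frac2k\sum_t\sum_{j=1}^kf_{x_t}(x_{t+j})\ \ge\ 2E_0+\sum_t\big(\Delta_{x_t}(m_t^+)+\Delta_{x_t}(m_t^-)\big).$$
Since $F_{t+1}-F_t=\Delta_{x_t}-\Delta_{x_{t-k}}$, the second bracket sums to
$$\frac k2E_1+\sum_t(F_{t+1}-F_t)(x_{t+1})=\frac k2E_1+\sum_t\big(\Delta_{x_t}(x_{t+1})-\Delta_{x_t}(x_{t+N})\big).$$
Lemma 1, with $a=\kappa$, $a=1-\kappa$ and $a=c$ respectively, gives
$$\begin{aligned}\Delta_{x_t}(m_t^+)&\ge-\rho\|x_t\|\|u_t^+\|,\\ \Delta_{x_t}(m_t^-)-\Delta_{x_t}(x_{t+N})&\ge-\rho\|x_t\|\|u_t^-\|,\\ \Delta_{x_t}(x_{t+1})&\ge-\rho\|x_t\|\|w_t\|.\end{aligned}$$
Add these bounds and apply Lemma 6. The terms $S_t$ cancel, leaving
$$\sum_tJ_t(x)\ge\Big(1-\frac\rho{\rho_k}\Big)\Big(2E_0+\frac k2E_1\Big).\qquad\square$$

#### Step 4: convergence

*Proof of Theorem 3.* We prove the bound for every trajectory. Below, $C_1,C_2,C_3$ depend only on $k$ and $\rho$.

Assume first that the trajectory is bounded. Fix $a\ge k+1$ and $b>a+k$. Let $x_t=\theta_t$ for $a\le t\le b$, and let $x_t=0$ otherwise. Then $J_t(x)\le0$ for $a+k\le t\le b-1$, and $J_t(x)=0$ for $t\le a-2$ and for $t\ge b+k+1$.

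For the remaining $2k+2$ values of $t$, we use $f_0\ge0$ and $|\Delta_\phi(u)|\le\rho\|\phi\|\|u\|$ to get
$$J_t(x)\le C_1\Big(f_0(x_t)+\max_{t-k\le i\le t+1}\|x_i\|^2\Big).$$
If $a\le t\le b$, Lemma 2(d) gives $f_0(x_t)\le\rho\max_{t-k\le i\le t}\|\theta_i\|^2$. Otherwise $f_0(x_t)=0$. Writing $e_n=\sum_{i=n-k}^{n+k}\|\theta_i\|^2$, Lemma 7 yields
$$\sum_{t=a}^b\|\theta_t\|^2\le C_2(e_a+e_b).$$
Since $e_b$ is bounded in $b$, the series $\sum_t\|\theta_t\|^2$ converges, and so $e_b\to0$. The tails $T_n=\sum_{t\ge n}\|\theta_t\|^2$ therefore satisfy
$$T_{a+k+1}\le T_a\le C_2e_a=C_2(T_{a-k}-T_{a+k+1}).$$
It follows that $T_{n+2k+1}\le\frac{C_2}{1+C_2}T_n$ for all $n\ge1$.

Lemma 2(d) also gives $\|\theta_t\|\le\rho\max_{1\le j\le k}\|\theta_{t-j}\|$ for $t\geq k+1$. Hence
$$T_1\le(1+C_2)\,e_{k+1}\le C_3\max_{i\le k}\|\theta_i\|^2 .$$
This proves the stated bound for bounded trajectories, with $C\ge1$ and $\alpha<1$ depending only on $k$ and $\rho$.

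Now take any trajectory. Let $\Theta'$ be the intersection of $\Theta$ with a closed ball centered at $0$ whose radius exceeds $C\max_{i\le k}\|\theta_i\|$. All our assumptions hold on $\Theta'$, with the same stable classifier. The trajectory in $\Theta'$ that starts from $\theta_1,\dots,\theta_k$ is bounded, so by the first part it stays strictly inside the ball. By convexity, each of its terms after the first $k$ then minimizes the corresponding $F_t$ over all of $\Theta$. Minimizers are unique, so the two trajectories coincide. $\square$

### A.2 Proof of Theorem 4

Let $a=\rho/k<1$ and $t\ge k+1$. In one dimension, Definition 1 says that $g(\theta_{t-k},\theta_t)-g(\theta_t,\theta_t)$ is a nonnegative multiple of $\theta_{t-k}-\theta_t$. Lemma 2(c) then gives
$$\theta_{t+1}=(1-a_t)\theta_t+a_t\theta_{t-k}\qquad\text{for some }a_t\in[0,a].$$
Hence $\mu_t=\max_{t-k\le i\le t}|\theta_i|$ is nonincreasing. Moreover, for every $j\ge t$,
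$$\mu_t-\theta_{j+1}\ge(1-a)(\mu_t-\theta_j).\tag{5}$$

The numbers $\theta_t,\dots,\theta_{t+k}$ cannot all be positive. If they were, Lemma 1 would give $\Delta_{\theta_i}(\theta_{t+k})\ge0$ for $t\le i<t+k$, and Lemma 2(d) would force $\theta_{t+k}=0$.

So $\theta_i\le0$ for some $i\in[t,t+k]$. Iterating (5) from this index gives $\theta_j\le\big(1-(1-a)^{2k}\big)\mu_t$ for all $j\in[t+k,t+2k]$. The same argument with signs reversed bounds $-\theta_j$. Therefore
$$\mu_{t+2k}\le\big(1-(1-a)^{2k}\big)\mu_t,$$
which proves linear convergence. $\square$

### A.3 Proof of Theorem 5

Let $\Phi_t(\theta)=\mathbb E_{z\sim d_{t-1}}[\ell(z;\theta)-\ell(z;0)]$. This function is 1-strongly convex and is minimized by $\theta_t$. Put $V_t=-\Phi_t(\theta_t)$. By (2),
$$Z_t=V_t-\tfrac12\|\theta_t\|^2\ge0,$$
so it suffices to prove $V_{t+1}\le\alpha V_t$.

The transition rule gives
$$\Phi_{t+1}(\theta)=(1-\delta)\Phi_t(\theta)+\delta\big(\tfrac12\|\theta\|^2+f_{\theta_t}(\theta)\big).$$
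Evaluate this at $\theta_{t+1}$, and use (2) and $f_{\theta_t}\ge\Delta_{\theta_t}$. We obtain
$$V_{t+1}\le(1-\delta)V_t-\tfrac{1-\delta}2\|\theta_{t+1}-\theta_t\|^2-\tfrac\delta2\|\theta_{t+1}\|^2-\delta\,\Delta_{\theta_t}(\theta_{t+1}).$$
With $w=\theta_{t+1}-(1-\delta)\theta_t$, this reads
$$V_{t+1}\le(1-\delta)Z_t+\tfrac{(1-\delta)^2}2\|\theta_t\|^2-\tfrac12\|w\|^2-\delta\,\Delta_{\theta_t}(\theta_{t+1}).\tag{6}$$

For part (a), Lemma 1 gives
$$-\delta\,\Delta_{\theta_t}(\theta_{t+1})\le\delta\rho\|\theta_t\|\|w\|\le\tfrac12\delta^2\rho^2\|\theta_t\|^2+\tfrac12\|w\|^2 .$$
Substituting in (6),
$$V_{t+1}\le(1-\delta)Z_t+\tfrac12\big((1-\delta)^2+\delta^2\rho^2\big)\|\theta_t\|^2\le\alpha V_t .$$

For part (b), suppose first that $\theta_t\theta_{t+1}\ge0$. Then $\Delta_{\theta_t}(\theta_{t+1})\ge0$ by Lemma 1, and (6) gives $V_{t+1}\le(1-\delta)V_t$.

Otherwise $|w|=|\theta_{t+1}|+(1-\delta)|\theta_t|$. Using $|\Delta_{\theta_t}(\theta_{t+1})|\le\rho|\theta_t||\theta_{t+1}|$ in (6),
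$$\begin{aligned}V_{t+1}&\le(1-\delta)Z_t-\tfrac12\theta_{t+1}^2+(\delta\rho+\delta-1)|\theta_t||\theta_{t+1}|\\&\le(1-\delta)Z_t+\tfrac12(1-\delta-\delta\rho)^2\theta_t^2\ \le\ \alpha V_t .\qquad\square\end{aligned}$$
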